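\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\eq}{\approx}
\newcommand{\noteq}{\not\approx}
\newcommand{\cc}[2]{#1\,\|\,#2}
\newcommand{\SFD}{\ensuremath{\mathrm{SFD}}}
\newcommand{\SFDs}{\ensuremath{\mathrm{SFD}^{*}}}
\newcommand{\exend}{\hfill$\Diamond$}

\title{Superposition for Fixed Domains:\\ A Correction and a Short Completeness Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The completeness theorem of Horbach and Weidenbach for fixed domain superposition states that a saturated set of constrained clauses has a Herbrand model exactly if the constraints of its empty clauses are not covering. We show that this is false as printed: it can fail when one of these constraints repeats a variable.

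We give a short, self-contained proof of the corrected theorem. It holds for all saturated sets if the rule equality elimination may also use ground instances of such non-linear empty clauses. It holds for the unchanged calculus if all empty clauses are linear or the set is purely predicative. The proof assigns a value to each ground term by a single recursion. It needs no confluence argument and no chain of partial interpretations, and it appeals to saturation only once.
\end{abstract}

\section{Introduction}

A formula with existential quantifiers can be satisfiable without having a model in which every element is named by a ground term over the given signature $\F$. Skolemization erases this distinction. The calculus \SFD\ of Horbach and Weidenbach~\cite{HW} therefore keeps the existential variables and computes with constrained clauses $\cc\alpha C$, which say that $C$ holds if these variables take the values $\alpha$. An empty clause $\cc\alpha\Box$ only excludes the values $\alpha$. The main result of~\cite{HW}, Theorem~3.12, is the following.
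\begin{quote}
$(*)$ A set $N$ that is saturated with respect to \SFD\ has a Herbrand model over $\F$ if and only if some tuple of ground terms is not an instance of the constraint of any empty clause in $N$.
\end{quote}

A small example shows that $(*)$ needs a correction. Over $\F=\{a,b\}$, the axiom $a\eq b$ leaves a single element, so the conjecture $\forall x,y.\,x\eq y$ holds in every Herbrand model. From the negated conjecture, \SFD\ derives $\cc{(x,x)}\Box$. This completes the saturation, although the pair $(a,b)$ has not been excluded (Example~\ref{ex:counter}). The cause is the repeated variable. We let one rule, equality elimination, also use ground instances of empty clauses whose constraint repeats a variable, and call the resulting calculus \SFDs.

We prove $(*)$ for \SFDs\ without any restriction on $N$. The same proof gives $(*)$ for \SFD\ itself if no empty clause of $N$ repeats a variable, or if $N$ is purely predicative (Theorem~\ref{thm:main}).

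The argument in~\cite{HW} imports the model construction of Bachmair and Ganzinger~\cite{BG}, which builds a convergent rewrite system by induction over clauses. One lemma then shows that the chosen values of the existential variables are irreducible, a second one deals with clauses that have other constraints, and a case analysis treats the rest. Our idea is to construct the value of each ground term directly, and to decree that the subterms of the chosen tuple are their own values. The truth of a clause is then settled as soon as its terms have values, and there is nothing to prove about confluence or irreducibility. What remains is one minimal counterexample argument, in which each of the six inference rules occurs once.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:calculus} presents the calculus and the counterexample. The whole proof, apart from a routine lifting lemma, is in Section~\ref{sec:proof}. Section~\ref{sec:more} adds some complements, and Section~\ref{sec:concl} discusses earlier work and the origin of the ideas.

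\section{Preliminaries}\label{sec:prelim}

The setting is that of~\cite{HW}, except that we write clauses as disjunctions and constraints as tuples.

\subsection*{Terms and Clauses}
The signature $\F$ contains at least one constant. We write $s|_p$ for the subterm of $s$ at position $p$, and $s[r]_p$ for the result of replacing it by $r$. A term \emph{contains} each of its subterms, including itself. A \emph{literal} is an unordered equation $s\eq t$ or its negation $s\noteq t$, and $s,t$ are its \emph{sides}. A \emph{clause} is a finite multiset of literals, and $\Box$ is the empty clause.

\subsection*{Constrained Clauses}
Fix existential variables $v_1,\dots,v_n$. A \emph{constraint} $v_1\eq t_1,\dots,v_n\eq t_n$ is written as the tuple $(t_1,\dots,t_n)$. A \emph{constrained clause} $\cc\alpha C$ consists of a constraint $\alpha$ and a clause $C$, where neither the $t_i$ nor $C$ contain existential variables. Positions and subterms of a constraint are those of its components. A constraint is \emph{linear} if no variable occurs in it twice. We write $\alpha\noteq\beta$ for the disjunction of the disequations between corresponding components. Functions and relations on terms are applied to constraints componentwise. A \emph{ground instance of} a set $N$ is a ground instance of one of its members.

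\subsection*{Clause Orderings}
Let $\prec$ be a reduction ordering, i.e.\ a well-founded ordering closed under contexts and substitutions, that is total on ground terms. Proper subterms of a ground term are then smaller than the term. Literals are compared by identifying $s\eq t$ with $\{\{s\},\{t\}\}$ and $s\noteq t$ with $\{\{s,t\}\}$ and using the twofold multiset extension of $\prec$. For ground literals this means: compare the larger sides, then the signs (negative is larger), then the smaller sides. Clauses are compared as multisets of literals. A literal $L$ is \emph{maximal} in $C\vee L$ if no literal of $C$ is larger, and \emph{strictly maximal} if none is larger or equal.

For constraints, $\alpha\prec\beta$ means $\alpha\preceq\beta$ componentwise and $\alpha\neq\beta$. Finally, $\cc\alpha C\prec\cc\beta D$ if $\alpha\prec\beta$, or if $\alpha=\beta$ and $C\prec D$. All these orderings are well-founded.

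\subsection*{Herbrand Models}
A \emph{Herbrand interpretation} is a congruence $\equiv$ on the ground terms over $\F$. It makes $s\eq t$ true if $s\equiv t$. Given also a ground constraint $\alpha$, we call a ground constrained clause $\cc\beta C$ \emph{violated} if $\beta\equiv\alpha$ and $C$ is false. The interpretation is a \emph{Herbrand model} of $N$ if, for some $\alpha$, no ground instance of $N$ is violated. We then call $\alpha$ a \emph{witness}.

\subsection*{Inferences and Redundancy}
A ground constrained clause $\cc\beta C$ is \emph{redundant} with respect to $N$ if $C$ follows from finitely many clauses $D\prec C$ such that $\cc\beta D$ is a ground instance of $N$. A ground inference with conclusion $\cc\beta B$ is \emph{redundant} if one of its premises is, or if $B$ follows from finitely many clauses $D$ such that $\cc\beta D$ is a ground instance of $N$ and smaller than some premise.\footnote{The wording in~\cite{HW} is ``the maximal premise''. The ground inferences in Example~\ref{ex:counter} and in Section~\ref{sec:proof} all have a greatest premise, so this makes no difference to them.} The set $N$ is \emph{saturated} if all ground instances of all inferences from $N$ are redundant.

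\subsection*{Predicates}
An atom $P(\vec t\,)$ is encoded as $f_P(\vec t\,)\eq\mathit{true}$ in a separate sort. No variable has this sort, and its terms do not occur in constraints. All constructions below respect sorts. A set is \emph{purely predicative} if all literals in its clauses have this sort.

\section{Completeness over a Fixed Domain}

We first state the calculus and explain why it has to be corrected. Then we construct a model for every saturated set whose empty clauses leave some ground constraint uncovered.

\subsection{The Calculus and Its Correction}\label{sec:calculus}

\begin{definition}[\cite{HW}]
The calculus \SFD\ has the following rules, where premises are renamed apart.
\begin{itemize}
\item \textbf{Equality Resolution:}
\[\frac{\cc\alpha{C\vee s\noteq t}}{(\cc\alpha C)\sigma}\]
where $\sigma$ is the most general unifier (mgu) of $s,t$, and $(s\noteq t)\sigma$ is maximal.
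\item \textbf{Equality Factoring:}
\[\frac{\cc\alpha{C\vee s'\eq t'\vee s\eq t}}{(\cc\alpha{C\vee s'\eq t'\vee t\noteq t'})\sigma}\]
where $\sigma$ is the mgu of $s,s'$, the literal $(s\eq t)\sigma$ is maximal, and $t\sigma\not\succeq s\sigma$.
\item \textbf{Superposition, Right} ($\bowtie$ is $\eq$) \textbf{and Left} ($\bowtie$ is $\noteq$)\textbf{:}
\[\frac{\cc{\alpha_1}{D\vee l\eq r}\qquad\cc{\alpha_2}{C\vee s\bowtie t}}{(\cc{\alpha_1}{D\vee C\vee s[r]_p\bowtie t})\sigma}\]
where $\sigma$ is the simultaneous mgu of $l,s|_p$ and of $\alpha_1,\alpha_2$, the literal $(s\bowtie t)\sigma$ is maximal, strictly so if it is positive, and $t\sigma\not\succeq s\sigma$.
\item \textbf{Constraint Superposition:}
\[\frac{\cc{\alpha_1}{D\vee l\eq r}\qquad\cc{\alpha_2}C}{(\cc{\alpha_2[r]_p}{\alpha_1\noteq\alpha_2[r]_p\vee D\vee C})\sigma}\]
where $\sigma$ is the mgu of $l,\alpha_2|_p$.
\item \textbf{Equality Elimination:}
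\[\frac{\cc{\alpha_1}{D\vee l\eq r}\qquad\cc{\alpha_2}\Box}{(\cc{\alpha_1}D)\sigma}\]
where $\sigma$ is the simultaneous mgu of $r,\alpha_2|_p$ and of $\alpha_1,\alpha_2[l]_p$.
\end{itemize}
Maximality refers to the clausal part of the respective premise after applying $\sigma$. In all rules with two premises, $(l\eq r)\sigma$ is strictly maximal, $r\sigma\not\succeq l\sigma$, and $p$ is a non-variable position of $s$ or $\alpha_2$, respectively.
\end{definition}

\begin{definition}[Coverage]
Let $A_N=\{\gamma\mid(\cc\gamma\Box)\in N\}$. A ground constraint is \emph{covered} if it is an instance of a member of $A_N$. The set $A_N$ is \emph{covering} if all ground constraints are covered.
\end{definition}

\begin{example}[The statement $(*)$ is false]\label{ex:counter}
Let $\F=\{a,b\}$ with $a\succ b$, and
\[N=\{\ \cc{(x,y)}{a\eq b},\quad\cc{(x,y)}{x\noteq y},\quad\cc{(x,x)}\Box\ \}.\]
Every Herbrand interpretation that satisfies $a\eq b$ violates the third clause, so $N$ has no Herbrand model. The constraint $(a,b)$ is not covered.

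Only the clausal part of the first clause has non-variable positions. Hence there are just two inferences. Superposing the first clause into itself gives the tautology $\cc{(x,y)}{b\eq b}$. Equality resolution on the second clause gives the third, whose instances are smaller than the corresponding premises. Both inferences are redundant, so $N$ is saturated with respect to \SFD.\exend
\end{example}

The gap in~\cite{HW} is in the proof of Lemma~3.7. It assumes that $p$ is a non-variable position of $\gamma$ whenever $\alpha[t]_p$ is an instance of $\gamma$ and $\alpha$ is not. This fails for $\gamma=(x,x)$, $\alpha=(a,b)$ and $\alpha[t]_p=(b,b)$.

\begin{definition}
The calculus \SFDs\ is \SFD\ with one addition: if the second premise of equality elimination has a non-linear constraint, it may first be replaced by any of its ground instances.
\end{definition}

An added inference is an instantiation followed by an \SFD\ inference, so soundness is not affected. In Example~\ref{ex:counter}, the instance $\cc{(b,b)}\Box$ yields the missing clauses $\cc{(a,b)}\Box$ and $\cc{(b,a)}\Box$.

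\begin{lemma}[Lifting]\label{lem:lift}
Consider an \SFD\ inference whose premises are ground instances of $K_1$, or of $K_1$ and $K_2$. In the latter case, assume that $p$ is a non-variable position in $K_2$. Then it is a ground instance of an inference from $K_1$, or from $K_1$ and $K_2$.
\end{lemma}
\begin{proof}
The grounding substitution $\theta$ solves the unification problem of the rule, so $\theta=\sigma\theta$ for an idempotent mgu $\sigma$. An ordering condition that failed for $\sigma$ would also fail for $\sigma\theta$. So the rule applies, and $\theta$ maps its conclusion to the given one.
\end{proof}

\subsection{Model Construction and Refutational Completeness}\label{sec:proof}

Let $N$ be a set of constrained clauses for which $A_N$ is not covering, and fix a $\prec$-minimal uncovered ground constraint $\alpha$. We give every ground term $s$ a \emph{value} $\nu(s)\preceq s$. An equation counts as true if its sides have the same value.

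\begin{definition}[Values]\label{def:val}
Let $s=f(s_1,\dots,s_k)$ be ground, $k\geq0$, and suppose that all smaller terms have values. For $t\prec s$, a \emph{reason} for $s\to t$ is a non-redundant ground instance $\cc\alpha{D\vee s\eq t}$ of $N$ in which $s\eq t$ is strictly maximal and $D$ is false if $s$ is given the value $\nu(t)$. This is meaningful because no side in $D$ is larger than $s$. Apply the first of the following cases that fits.
\begin{enumerate}
\item[(V1)] If $\nu(s_i)\neq s_i$ for some $i$, let $\nu(s)=\nu(f(\nu(s_1),\dots,\nu(s_k)))$.
\item[(V2)] If $s$ does not occur in $\alpha$ and some $s\to t$ has a reason, take the least such $t$, let $\nu(s)=\nu(t)$, and call $s\to t$ a \emph{rule}.
\item[(V3)] Let $\nu(s)=s$.
\end{enumerate}
In (V1) and (V2), $\nu(s)$ is the value of a smaller term, so the recursion is well-founded and $\nu(s)\preceq s$. We write $s\equiv t$ for $\nu(s)=\nu(t)$.
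\end{definition}

\begin{lemma}\label{lem:val}\leavevmode
\begin{enumerate}
\item[(1)] The relation $\equiv$ is a congruence.
\item[(2)] If $l\to r$ is a rule with reason $\cc\alpha{D\vee l\eq r}$, then $l\equiv r$ and $D$ is false.
\item[(3)] If $\nu(s)\neq s$, then $s$ contains the left side of a rule. In particular, $\nu(\alpha)=\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The equation in (V1) holds for all terms, trivially so if (V1) does not apply. (2) The term $l$ did receive the value $\nu(r)$. (3) The smallest subterm $l$ of $s$ with $\nu(l)\neq l$ can only have been treated by (V2), and no such term occurs in $\alpha$.
\end{proof}

\begin{proposition}\label{prop:model}
If $N$ is saturated with respect to \SFDs, then $\equiv$ is a Herbrand model of $N$ with witness $\alpha$.
\end{proposition}
\begin{proof}
Otherwise there is a minimal violated ground instance $K=\cc\beta C$ of $N$, say $K=K_0\theta$ with $K_0\in N$. It is not redundant, since one of the smaller instances implying it would be violated. We make two observations.

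\begin{itemize}
\item[(A)] \emph{No ground instance of an inference from $N$ leads to a violated conclusion from $K$ alone, or from $K$ and a smaller non-redundant premise.} By saturation, the clausal part of the conclusion would follow from ground instances of $N$ that have the same constraint as the conclusion and are smaller than $K$. One of them would be violated.

\item[(B)] \emph{The left side of a rule $l\to r$ occurs in $K$ only at non-variable positions of $K_0$.} If it occurred in $x\theta$ for a variable $x$ of $K_0$, replacing it there by $r$ would give a smaller violated instance of $K_0$.
\end{itemize}

We now find an inference that contradicts (A). Lemma~\ref{lem:lift} shows each time that it is an instance of an inference from $N$. For the three kinds of superposition, the required condition on the position is (B).

\medskip\noindent
\emph{Case 1: $\beta\neq\alpha$.} We have $\nu(\beta)=\nu(\alpha)=\alpha$. Hence $\alpha\prec\beta$, and $\beta|_p=l$ for some position $p$ and rule $l\to r$. A reason $\cc\alpha{D\vee l\eq r}$ for this rule is smaller than $K$. Constraint superposition gives
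\[\cc{\beta[r]_p}{\alpha\noteq\beta[r]_p\vee D\vee C},\]
which is violated because $\beta[r]_p\equiv\beta\equiv\alpha$.

\medskip
From now on $\beta=\alpha$. As $\alpha$ is not covered, $C$ is not empty. Write $C=C'\vee L$, where $L$ is maximal and has sides $s\succeq t$.

\medskip\noindent
\emph{Case 2: $L$ is $s\noteq t$,} so $s\equiv t$. If $s=t$, equality resolution gives the violated clause $\cc\alpha{C'}$. Otherwise $\nu(s)=\nu(t)\preceq t\prec s$, so $s|_p=l$ for some position $p$ and rule $l\to r$. Since $(l\eq r)\prec L$, a reason $\cc\alpha{D\vee l\eq r}$ is smaller than $K$. Left superposition gives the violated clause $\cc\alpha{D\vee C'\vee s[r]_p\noteq t}$.

\medskip\noindent
\emph{Case 3: $L$ is $s\eq t$,} so $s\not\equiv t$ and $s\succ t$. Every literal of $C'$ with side $s$ has the form $s\eq t'$ with $t'\preceq t$. If $t'\equiv t$ for one of them, equality factoring gives the violated clause $\cc\alpha{C'\vee t\noteq t'}$. So assume that there is no such literal. Then $L$ is strictly maximal, and $C'$ stays false if $s$ is given the value $\nu(t)$. Thus $K$ is a reason for $s\to t$.

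\begin{itemize}
\item[(a)] \emph{$s$ does not occur in $\alpha$.} Then $s$ was treated by (V1) or (V2). Under (V1), a proper subterm of $s$ is the left side of a rule. Under (V2), there is a rule $s\to r$ with $r\preceq t$, and $r\neq t$ because $s\equiv r$. Either way, $s|_p=l$ for a rule $l\to r$ with $(l\eq r)\prec L$, so a reason $\cc\alpha{D\vee l\eq r}$ is smaller than $K$. Right superposition gives the violated clause $\cc\alpha{D\vee C'\vee s[r]_p\eq t}$.

\item[(b)] \emph{$s=\alpha|_p$ for some $p$.} By minimality of $\alpha$, the constraint $\alpha[t]_p$ is an instance of some $\gamma\in A_N$. The clause $\cc{\alpha[t]_p}\Box$ is smaller than $K$ and, being empty, not redundant. Equality elimination from $K$ and this clause gives the violated clause $\cc\alpha{C'}$. It remains to lift this inference. If $\gamma$ is linear, then $p$ is a non-variable position of $\gamma$, since otherwise changing the image of one variable would make $\alpha$ an instance of $\gamma$. If $\gamma$ is not linear, \SFDs\ admits $\cc{\alpha[t]_p}\Box$ itself as second premise.\qedhere
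\end{itemize}
\end{proof}

\begin{theorem}[Refutational Completeness]\label{thm:main}
Let $N$ be a set of constrained clauses over $\F$ that is saturated with respect to \SFDs. Then $N$ has a Herbrand model over $\F$ if and only if $A_N$ is not covering.

Saturation with respect to \SFD\ suffices if all constraints in $A_N$ are linear or if $N$ is purely predicative.
\end{theorem}
\begin{proof}
If $A_N$ is not covering, apply Proposition~\ref{prop:model}. If it is covering, then for any interpretation and any candidate witness $\alpha$, the clause $\cc\alpha\Box$ is a violated ground instance of $N$.

If all constraints in $A_N$ are linear, \SFD\ and \SFDs\ have the same inferences from $N$. The same is true for purely predicative $N$, where the sorts rule out equality elimination.
\end{proof}

\subsection{Further Properties of the Model and the Correction}\label{sec:more}

Nothing in this section is needed for Theorem~\ref{thm:main}. We first check that the model has the minimality property stated in~\cite{HW}.

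\begin{proposition}[Minimality]
In the situation of Proposition~\ref{prop:model}, no congruence properly contained in $\equiv$ satisfies all clauses $C$ for which $\cc\alpha C$ is a ground instance of $N$.
\end{proposition}
\begin{proof}
Let ${\sim}\subseteq{\equiv}$ be a congruence that satisfies them. We show $s\sim\nu(s)$ by induction on $s$, which implies ${\equiv}\subseteq{\sim}$. Under (V1) and (V3) this is immediate. Under (V2), take a reason $\cc\alpha{D\vee s\eq t}$ for the rule $s\to t$. The positive literals of $D$ are false under $\sim$ because ${\sim}\subseteq{\equiv}$. The negative ones have sides smaller than $s$, so they are false under $\sim$ by induction. Hence $s\sim t\sim\nu(t)=\nu(s)$.
\end{proof}

A non-linear empty clause may have infinitely many ground instances, but only finitely many matter for a given $\alpha$.

\begin{proposition}
Let $N$ be saturated with respect to \SFD, and let $\alpha$ be a minimal uncovered ground constraint. Suppose that $N$ contains $\cc{\alpha[t]_p}\Box$ for every position $p$ of $\alpha$ and every subterm $t$ of $\alpha$ with $t\prec\alpha|_p$. Then $N$ has a Herbrand model with witness $\alpha$.
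\end{proposition}
\begin{proof}
Only the lifting in Case~3(b) has to be reconsidered, and only if $p$ is at or below an occurrence of a variable $x$ in $\gamma$. As $\alpha$ is not an instance of $\gamma$, there is a second occurrence of $x$. At this position $\alpha$ agrees with $\alpha[t]_p$, so $t$ is a subterm of $\alpha$. Hence $\cc{\alpha[t]_p}\Box$ belongs to $N$ and can serve as second premise.
\end{proof}

One might hope to repair \SFD\ by merely allowing $\alpha_2|_p$ to be a variable in equality elimination. This is not enough.

\begin{example}
Let $\F=\{a,b,f\}$ with $f$ unary and $a\succ b$. Let $N$ consist of $\cc{(x,y)}{a\eq b}$ and of the empty clauses with the constraints
\[(x,x),\quad(a,y),\quad(b,y),\quad(f(f(x)),y),\quad(y,a),\quad(y,b),\quad(y,f(f(x))).\]
The only uncovered constraints are $(f(a),f(b))$ and $(f(b),f(a))$. Given $a\eq b$, both are congruent to the covered constraint $(f(b),f(b))$, so $N$ has no Herbrand model.

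Apart from a superposition that yields a tautology, every inference exchanges an $a$ and a $b$ in the constraint of an empty clause, possibly after instantiating a variable by $b$. The resulting constraint has a component $a$ or $b$, or it is an instance of one of the linear constraints above. So each ground conclusion follows from an empty ground instance of $N$, which is smaller than one of the premises. Thus $N$ is saturated even for the relaxed rule.\exend
\end{example}

Section~3.3 of~\cite{HW} states the analogue of $(*)$ for a variant of equality elimination that accepts any second premise $\cc{\alpha_2}C$ and concludes $(\cc{\alpha_2[l]_p}{\alpha_1\noteq\alpha_2[l]_p\vee D\vee C})\sigma$, where $\sigma$ is the mgu of $r$ and the non-variable term $\alpha_2|_p$. Example~\ref{ex:counter} refutes this statement as well. With the same correction, Theorem~\ref{thm:main} holds for the variant by the same proof: the conclusion in Case~3(b) becomes $\cc\alpha{\alpha\noteq\alpha\vee C'}$, which is still violated.

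\section{Conclusion}\label{sec:concl}

The completeness theorem for fixed domain superposition cannot be proved as printed. We have proved it for arbitrary saturated sets after correcting one rule, and for the original calculus when the empty clauses are linear or the set is purely predicative. The proof does not rely on any earlier completeness result. For $n=0$ it specializes to a completeness proof for ordinary superposition with redundancy and without selection.

The closest earlier work is the proof of Horbach and Weidenbach~\cite{HW}. The choice of a minimal uncovered constraint is theirs, and so are the roles of constraint superposition and equality elimination in Cases~1 and~3(b). The calculus is also treated in Horbach's thesis~\cite{Horbach}. Our counterexample concerns the formulation in~\cite{HW}, and we know of no earlier mention of it.

Reducing a minimal counterexample, and justifying an equation by a clause whose other literals are false, are ideas of Bachmair and Ganzinger~\cite{BG}; see~\cite{NR} for a survey. Observation~(B) is the usual argument against overlaps below variables. Building an equality interpretation along an ordering of atoms, so that reducible atoms inherit their truth values, goes back to the semantic tree proofs of Peterson~\cite{Peterson} and of Hsiang and Rusinowitch~\cite{HR}; see also Goubault-Larrecq and Jouannaud~\cite{GLJ}. Case (V1) is a version of that idea for terms.

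The simplification comes from the way Definition~\ref{def:val} combines these ideas. Since $\nu$ is a function, confluence is not an issue. Since a reason is tested against values that never change, no lemma has to carry truth from partial interpretations to their limit. Since reasons are non-redundant by definition, we need not show that productive clauses are. Since $\alpha$ is its own value by definition, the two preparatory lemmas of~\cite{HW} shrink to two cases of the main argument, and all cases share one treatment of redundancy and one of variable overlaps.

\end{document}
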